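\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}[1]{\bar{#1}}
\newcommand{\dbschema}{\mathbf{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Semijoin expressions as guards,\\ guarded formulas as selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Leinders, Tyszkiewicz and Van den Bussche proved that the semijoin
  algebra over equality, with conjunctions of equalities as semijoin
  conditions, is contained in the guarded fragment, and that it
  expresses every guarded query restricted to a projection of a
  database relation. We give a simpler proof, with one induction for
  each direction: every expression can serve as a guard, and every
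  guarded formula can serve as a selection condition. We also give a
  short proof, following Hennessy and Milner, of their game
  characterization of the algebra with arbitrary quantifier-free
  conditions on finite databases.
\end{abstract}

\section{Introduction}

A semijoin keeps those tuples of one relation that have a partner in
another. It never enlarges its first argument, which makes it a basic
tool for evaluating acyclic and distributed
queries~\cite{BC81,Yannakakis81}. Together with selection, projection,
union and difference, it generates the semijoin algebra (SA).

In logic, a comparable restriction leads to the guarded fragment (GF)
of Andr\'eka, van Benthem and N\'emeti~\cite{AvBN98}, where every
quantifier is relativized to an atom. Leinders, Tyszkiewicz and Van den
Bussche~\cite{LTV} showed that the two restrictions match. If equality
is the only built-in predicate and semijoin conditions are conjunctions
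of equalities, then every expression translates into GF\@. Conversely,
every GF query translates back once its answers are restricted to a
projection of a database relation. The journal version, with
Marx~\cite{LMTV}, extends the correspondence to fixed points. For
arbitrary quantifier-free conditions, \cite{LTV} and the
earlier~\cite{LTVgame} characterize indistinguishability on finite
databases by a game.

The work in the correspondence lies in finding guards for the
quantifiers that projections and semijoins introduce. The proof
in~\cite{LTV} first shows that every output tuple is part of a stored
tuple. At each projection and semijoin it then takes a disjunction over
all relation names and all placements of the columns, and adjusts the
quantifiers and variables of each disjunct. Jaakkola and
Kuusisto~\cite{JK} obtain a polynomial translation for a related
algebra without a union operator. They use a separate induction that
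attaches a ``term guard'' to every term.

We will show that neither preparation is needed. Instead of translating
``$\T{x}\in E$'', we translate
$\exists\T{y}\,(\T{x}\in E\land\psi)$ for an arbitrary guarded formula
$\psi$. Each operator of the algebra is then absorbed into this shape:
a projection lengthens $\T{y}$, a selection, difference or semijoin
strengthens $\psi$, and a union splits the formula in two. When only a
relation name is left, it is the guard. For the converse we keep the
recursion of~\cite{LTV}, but let it select whole tuples of an arbitrary
expression. The injections carried through the original induction
disappear, and one projection at the end suffices.

Reducing compound guards to atomic ones is not a new idea. B\'ar\'any,
ten Cate and Otto~\cite[Section~2]{BtCO} pull disjunctions and
existential quantifiers out of the guards of negations. Gottlob,
Gr\"adel and Veith~\cite{GGV} eliminate intensional guards in Datalog,
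and Flum, Frick and Grohe~\cite{FFG} relate guarded formulas to
nonrecursive Datalog. What we add is the observation that such a
reduction, taken as the induction hypothesis, is the entire proof.

We will also reprove the game theorem. The original proof builds a
characteristic expression for every tuple and every number of rounds.
We adapt instead the argument of Hennessy and Milner~\cite{HM} that
modal equivalence is a bisimulation on finitely branching systems. The
duplicator's answer then comes from one semijoin and one minimal
choice. None of the proofs below uses a result from the literature.

\section{Preliminaries}

This section fixes the two languages, following~\cite{LTV}.

Let $\mathbb{U}$ be a universe of data values, equipped with a
vocabulary $\Omega$ of built-in predicates that includes equality. A
\emph{condition} is a quantifier-free formula over $\Omega$; the empty
conjunction $\top$ is allowed. We fix a finite nonempty schema
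$\dbschema$ of relation names. A database $D$ interprets each
$R\in\dbschema$ as a finite relation $D(R)$ on $\mathbb{U}$ of the
right arity. The values occurring in $D$ form its \emph{active domain}.

\textbf{Proviso.} We write $\varphi(\T{x})$ to say that $\varphi$ has
no free variables outside $\T{x}$. Substitutions rename bound variables
where necessary.

\begin{definition}[Semijoin algebra, SA]
  Expressions are built from the relation names by union and
  difference of expressions of equal arity, and by the operators
  \begin{align*}
    \pi_X(E) &= \{(a_{i_1},\ldots,a_{i_k}) \mid \T{a}\in E\},\\
    \sigma_\theta(E) &= \{\T{a}\in E \mid \theta(\T{a})\},\\
    E_1\ltimes_\theta E_2 &= \{\T{a}\in E_1 \mid
      \theta(\T{a},\T{b})\text{ for some }\T{b}\in E_2\}.
  \end{align*}
  Here $\theta$ is a condition and $X=(i_1,\ldots,i_k)$ is a possibly
  empty list of distinct columns. The value of $E$ on $D$ is written
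  $E(D)$.
\end{definition}

The definition in~\cite{LTV} admits only increasing lists $X$, whereas
the translation from GF given there uses arbitrary ones. Our statements
and proofs hold under either convention, with $X$ always ranging over
the lists that the convention admits.

\begin{definition}[Guarded fragment, GF]
  GF is the least set of formulas that contains $\top$ and the atoms
  over $\dbschema\cup\{=\}$, is closed under $\lnot$ and $\lor$, and
  contains $\exists\T{y}\,(\alpha\land\psi)$ whenever $\psi$ is in GF
  and $\alpha$ is an atom containing $\T{y}$ and all free variables of
  $\psi$. The atom $\alpha$ is the \emph{guard}. Other Boolean
  combinations are abbreviations. Variables range over the active
  domain.
\end{definition}

Requiring $\T{y}$ to occur in $\alpha$ loses nothing, since a vacuous
quantifier $\exists y$ can be traded for a conjunct
$\exists y\,(y=y\land\top)$.

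Equality guards can be removed, innermost first. Consider
$\exists\T{y}\,(u=v\land\psi)$. If $u$ and $v$ are different variables
and one of them is quantified, substitute the other for it and drop its
quantifier. What remains is either a plain conjunction or of the form
$\exists u\,(u=u\land\psi(u))$. By the definition of the active domain,
the latter is equivalent to
$\bigvee_{R\in\dbschema}\bigvee_i
\exists\T{z}\,(R(\T{z})\land\psi(z_i))$.

\section{Semijoin expressions versus guarded formulas}
\label{sec:versus}

Throughout this section $\Omega=\{=\}$, and SA$^=$ consists of the
expressions whose semijoin conditions are conjunctions of equalities.
Selection conditions are unrestricted.

We use $\T{x}\in E$ as a formula, with the obvious meaning. Call a
formula \emph{guardable} if it is equivalent, on all databases, to a GF
formula with no additional free variables. Our first theorem says that
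expressions can serve as guards.

\begin{theorem}\label{thm:guard}
  Let $E$ be an SA$^=$ expression of arity $k$, let $\T{x}$ be a
  $k$-tuple of variables, not necessarily distinct, and let $\T{y}$
  list some of these variables. For every GF formula $\psi(\T{x})$, the
  formula
  \begin{equation}\label{eq:shape}
    \exists\T{y}\,(\T{x}\in E\land\psi)
  \end{equation}
  is guardable. In particular, there is a GF formula $\varphi_E$ with
  $E(D)=\{\T{d}\mid D\models\varphi_E(\T{d})\}$ for all databases $D$.
\end{theorem}

\begin{proof}
  The last assertion is the case where the $x_i$ are distinct, $\T{y}$
  is empty and $\psi$ is $\top$. We prove the first by induction on
  $E$, for all $\T{x}$, $\T{y}$ and $\psi$ at once.
  \begin{itemize}
  \item If $E$ is a relation name, \eqref{eq:shape} is already in GF.
  \item If $E$ is $E_1\cup E_2$, then \eqref{eq:shape} is equivalent to
    the disjunction of the same formulas for $E_1$ and for $E_2$.
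  \item If $E$ is $\pi_X(E_1)$, then \eqref{eq:shape} is equivalent to
    $\exists\T{y}\T{z}\,(\T{w}\in E_1\land\psi)$, where $\T{w}$ has
    $\T{x}$ in the columns $X$ and distinct new variables $\T{z}$ in
    the others. The hypothesis for $E_1$ applies.
  \item If $E$ is $\sigma_\theta(E_1)$, $E_1-E_2$ or
    $E_1\ltimes_\theta E_2$, then \eqref{eq:shape} is equivalent to
    $\exists\T{y}\,(\T{x}\in E_1\land(\chi\land\psi))$, where
    $\chi(\T{x})$ is, respectively,
    \[
      \theta(\T{x}),\qquad \lnot(\T{x}\in E_2),\qquad
      \exists\T{z}\,(\T{z}\in E_2\land\theta(\T{x},\T{z})),
    \]
    with distinct new variables $\T{z}$. By the hypothesis for $E_1$,
    it suffices that $\chi$ be guardable. The first formula is in GF,
    and the second is guardable by the hypothesis for $E_2$. In the
    third, remove one by one the equalities that involve a quantified
    variable $z$: discard $z=z$, and if $z$ is equated with another
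    variable, substitute that variable for $z$ and drop $\exists z$.
    This leaves an equivalent formula
    $\theta'(\T{x})\land\exists\T{z}'\,(\T{w}\in E_2)$ with $\theta'$
    quantifier-free, which is guardable by the hypothesis for $E_2$.
    \qedhere
  \end{itemize}
\end{proof}

This contains \cite[Theorem~4]{LTV}. For the converse, we extend the
notation for selections. If $E$ has arity $n$ and
$\varphi(x_1,\ldots,x_n)$ is any formula, with the $x_i$ distinct, then
$\sigma_\varphi(E)$ is the query
$D\mapsto\{\T{a}\in E(D)\mid D\models\varphi(\T{a})\}$.

\begin{theorem}\label{thm:select}
  For every GF formula $\varphi(x_1,\ldots,x_n)$ and every SA$^=$
  expression $E$ of arity $n$, the query $\sigma_\varphi(E)$ is
  expressible in SA$^=$.
\end{theorem}

\begin{proof}
  Remove the equality guards from $\varphi$, and use induction on its
  length, for all $E$ at once.
  \begin{itemize}
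  \item If $\varphi$ is $\top$ or an equality, $\sigma_\varphi(E)$ is
    an ordinary selection.
  \item For the connectives, $\sigma_{\lnot\psi}(E)=E-\sigma_\psi(E)$
    and $\sigma_{\psi\lor\chi}(E)=\sigma_\psi(E)\cup\sigma_\chi(E)$.
  \item Let $\varphi$ be $\exists\T{y}\,(R(\T{w})\land\psi)$, with
    $\T{y}$ disjoint from $\T{x}$. (For an atom $R(\T{w})$, take
    $\T{y}$ empty and $\psi=\top$, which the first case covers.) Name
    the columns of $R$ by distinct new variables $\T{z}$. Every free
    variable of $\psi$ is some $w_j$; renaming it to $z_j$, for the
    first such $j$, gives $\psi'(\T{z})$. Let $\eta$ be the conjunction
    of all $z_i=z_j$ such that $w_i$ and $w_j$ are the same variable,
    and $\theta$ that of all $x_i=z_j$ such that $w_j$ is $x_i$. Then
    $\varphi$ is equivalent to
    $\exists\T{z}\,(R(\T{z})\land\psi'\land\eta\land\theta)$, so
    \[
      \sigma_\varphi(E)=E\ltimes_\theta\sigma_\eta(\sigma_{\psi'}(R)),
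    \]
    and $\sigma_{\psi'}(R)$ is expressible by induction. \qedhere
  \end{itemize}
\end{proof}

Projecting now gives \cite[Theorem~6 and Corollary~7]{LTV}.

\begin{corollary}\label{cor:restrict}
  Let $\varphi(x_1,\ldots,x_k)$ be in GF, let $R\in\dbschema$, and let
  $X=(f(1),\ldots,f(k))$ be a projection list for $R$. Then
  $\{\T{x}\mid\varphi(\T{x})\}\ltimes_\theta R$, where $\theta$ is
  $\bigwedge_i x_i=y_{f(i)}$, is expressible in SA$^=$.
\end{corollary}

\begin{proof}
  With the columns of $R$ named $\T{y}$, this query is
  $\pi_X(\sigma_{\varphi(y_{f(1)},\ldots,y_{f(k)})}(R))$.
\end{proof}

If projections may reorder columns, $f$ is an arbitrary injection. If
they may not, $f$ is increasing, and this restriction cannot be
dropped: on a database holding only the pair $(a,b)$, with $a\neq b$,
no expression then returns $(b,a)$.

\begin{corollary}
  On databases with at least one nonempty relation, GF sentences and
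  SA$^=$ expressions of arity $0$ define the same properties.
\end{corollary}

\begin{proof}
  One inclusion is Theorem~\ref{thm:guard}. For the other, a sentence
  $\varphi$ holds in such a database exactly when
  $\bigcup_{R\in\dbschema}\pi_{()}(\sigma_\varphi(R))$ is nonempty.
\end{proof}

\section{The Ehrenfeucht-Fra\"{\i}ss\'e game for semijoins}

In this section, $\Omega$ and the semijoin conditions are arbitrary.
We first recall the game of~\cite{LTV,LTVgame}.

Call the expressions $\pi_X(R)$ with $R\in\dbschema$ \emph{basic}. The
\emph{tuple space} $T_D$ of a database $D$ is the union of their values
on $D$. It is finite. It contains $E(D)$ for every expression $E$,
because it is closed under projection and no other operator creates
tuples.

Fix databases $A$ and $B$. A \emph{configuration} is a pair
$(\T{a},\T{b})\in T_A\times T_B$. The two tuples \emph{agree on} $E$ if
$\T{a}\in E(A)\Leftrightarrow\T{b}\in E(B)$. They \emph{match} if they
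agree on all basic expressions (and so have the same length) and
satisfy the same conditions.

\begin{definition}[Semijoin game]
  In configuration $(\T{a},\T{b})$, the spoiler picks a tuple from one
  tuple space and the duplicator answers with a tuple from the other.
  This yields the next configuration $(\T{c},\T{d})$. The answer is
  \emph{legal} if $\T{c}$ and $\T{d}$ agree on all basic expressions
  and $\theta(\T{a},\T{c})\Leftrightarrow\theta(\T{b},\T{d})$ for every
  condition $\theta$. The duplicator \emph{wins} $G(A,\T{a};B,\T{b})$
  if $\T{a}$ and $\T{b}$ match and, starting from $(\T{a},\T{b})$, he
  has a strategy for answering legally forever.
\end{definition}

The following is \cite[Theorem~11]{LTV}.

\begin{theorem}
  Let $A$ and $B$ be finite databases, $\T{a}\in T_A$ and
  $\T{b}\in T_B$. The duplicator wins $G(A,\T{a};B,\T{b})$ exactly when
  $\T{a}$ and $\T{b}$ agree on all SA expressions.
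\end{theorem}

\begin{proof}
  We first show by induction on $E$ that the tuples of every winning
  configuration $(\T{a},\T{b})$ agree on $E$. Relation names,
  selections, unions and differences are immediate from matching and
  the induction hypothesis. Let $E$ be $\pi_X(F)$ or
  $E_1\ltimes_\theta F$, and suppose by symmetry that $\T{a}\in E(A)$,
  with witness $\T{c}\in F(A)$. Let the spoiler play $\T{c}$, and let
  $\T{d}$ be the answer of a winning strategy. Then $(\T{c},\T{d})$ is
  winning, so $\T{d}\in F(B)$ by induction. The link between $\T{a}$
  and its witness is a condition, namely $\bigwedge_j a_j=c_{i_j}$ or
  $\theta(\T{a},\T{c})$, so by legality it also holds of $\T{b}$ and
  $\T{d}$. For a semijoin, moreover, $\T{b}\in E_1(B)$ by induction.
  Hence $\T{b}\in E(B)$.

  Conversely, let $\T{a}$ and $\T{b}$ agree on all expressions, and fix
  a basic $P$ with $\T{a}\in P(A)$. The tuples match, since they agree
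  on the basic expressions and on every $\sigma_\theta(P)$. It suffices
  to show that every move, say $\T{c}\in T_A$, has a legal answer that
  agrees with it on all expressions.

  A \emph{description} of the move is a pair $(F,\theta)$ of an
  expression and a condition such that $\T{c}\in F(A)$ and
  $\theta(\T{a},\T{c})$. There is one, with $F$ basic and
  $\theta=\top$. The \emph{candidates} of a description are the
  finitely many $\T{d}\in F(B)$ with $\theta(\T{b},\T{d})$. Every
  description has a candidate, because
  $\T{a}\in(P\ltimes_\theta F)(A)$ and therefore
  $\T{b}\in(P\ltimes_\theta F)(B)$.

  Take a description $(F,\theta)$ with the fewest candidates, and let
  $\T{d}$ be one of them. If $\T{c}$ and $\T{d}$ disagreed on some
  expression $H$, then replacing $F$ by whichever of $F-H$ and
  $F-(F-H)$ contains $\T{c}$ would give a description that loses the
  candidate $\T{d}$ and gains none. If some condition $\eta$ held of
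  $(\T{a},\T{c})$ but not of $(\T{b},\T{d})$, then replacing $\theta$
  by $\theta\land\eta$ would do the same. Both contradict minimality.
  As conditions are closed under negation, $\T{d}$ is the required
  answer.
\end{proof}

This proof uses no atomic types, so $\Omega$ may be infinite. Unlike
the original proof, it does not produce characteristic expressions for
games of bounded length.

\section{Impact of union}

We return to SA$^=$ and to the translation given by the proof of
Theorem~\ref{thm:guard}. Only the step for union copies $\psi$, which
has the following consequence.

\begin{proposition}
  If the SA$^=$ expression $E$ contains no union, then $\varphi_E$ has
  exactly as many occurrences of relation names as $E$.
\end{proposition}

\begin{proof}
  Let $r$ count these occurrences. By induction on $E$, the translation
  of \eqref{eq:shape} has $r(E)+r(\psi)$ of them. This is clear for
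  relation names and projections. In the last case of the proof, the
  translation of $\chi$ has none for a selection, and $r(E_2)$ for a
  difference or a semijoin. The hypothesis for $E_1$ adds
  $r(E_1)+r(\psi)$.
\end{proof}

For example, let $R$ be binary, $P_1=R$ and
$P_{n+1}=R\ltimes_{x_2=y_1}P_n$. Up to conjuncts $\top$, the
translation of $P_n$ is
\[
  R(x_1,x_2)\land\exists x_3\,\bigl(R(x_2,x_3)\land
  \exists x_4\,(R(x_3,x_4)\land\cdots)\bigr),
\]
with $n$ atoms. The translation of~\cite{LTV} copies the formula for
$P_n$ once for each placement of two columns in $R$ when it treats
$P_{n+1}$, and so produces at least $2^{n-1}$ atoms for $P_n$. The
proposition parallels the polynomial bound of~\cite{JK}, here obtained
without term guards.

\end{document}
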